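# THE BIAS OF THE EMPIRICAL QUANTILE PROCESS BEYOND THE TRACE CLASS

Claude

*Autonomous unpublished manuscript*

The $L^2(0,1)$ limit theory of Mason (1984) requires the limiting covariance operator $K$ of the quantile process to have finite trace. We determine how far this can be relaxed for $L$-statistics with arbitrary square integrable scores. For positive continuous weights of at most polynomial variation, and after a fixed number of extreme terms are removed, the statistics centered at their means are all asymptotically normal exactly when the quantile function is locally absolutely continuous and $K$ is bounded. For the unweighted process with bounded $K$, we give matching upper and lower bounds for the whole sequence of biases in terms of the sums of the largest eigenvalues of $K$. Every bound on these sums that allows an infinite trace also allows an unbounded bias at the root-$n$ scale.

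*AMS subject classifications.* Primary 60F05, 62G30; secondary 41A36.
*Key words and phrases.* Empirical quantile process, $L$-statistics, centering constants, Poincaré inequality, Cesàro sequence spaces.

**1. Introduction.** Consider a sample $X_i=Q(U_i)$, $1\le i\le n$, where the $U_i$ are independent Uniform $(0,1)$ and $Q$ is the quantile function of a distribution $F$. The order statistics are $X_{i,n}=Q(U_{i,n})$. Write
$$t_i=i/(n+1),\qquad \Delta_i=[(i-1)/n,\,i/n),\qquad \varphi(u)=u(1-u),$$
and let $Q_n=X_{i,n}$ on $\Delta_i$. For a weight $w$ and a fixed positive integer $k_0$, Mason (1984) studied the processes

(I) $r_n^w=n^{1/2}w\,(Q_n-Q)$ on $(t_1,t_n)$, and zero elsewhere;

(II) $q_n^w=n^{1/2}w(t_i)(X_{i,n}-Q(t_i))$ on $\Delta_i$;

(III) $p_n^w=n^{1/2}w(t_i)(X_{i,n}-EX_{i,n})$ on $\Delta_i$ for $k_0\le i\le n+1-k_0$, and zero elsewhere.

Suppose $Q$ is locally absolutely continuous with derivative $h$. The natural limit is $whB$, where $B$ is a Brownian bridge. Its covariance operator $K$ has kernel $(u\wedge v-uv)w(u)h(u)w(v)h(v)$. Mason's standing smoothness assumption is satisfied when

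(A) $Q$ has a continuous positive derivative,

and his main integrability assumption is

(C) $\operatorname{Trace}K=\int_0^1\varphi w^2h^2<\infty$.

Under these and further conditions he proved that
$$\langle J,p_n^w\rangle\to_d N(0,\langle KJ,J\rangle)\quad\text{for every }J\in L^2=L^2(0,1)\tag{1}$$
(his Lemma 2), and that the three processes are asymptotically equivalent (his (19) and (20)). He concluded that all three converge weakly in $L^2$.

That conclusion needs (C), since otherwise $whB\notin L^2$. Statement (1), however, makes sense whenever $K$ is bounded. For $w\equiv1$ this covers the normal and exponential laws, which violate (C). We ask how far (1) and the equivalence of the centerings extend.

The first question has a short answer. For the weights in (W) below, (1) holds exactly when $Q$ is locally absolutely continuous and $K$ is bounded (Theorem 1).

The second question is our main subject, and for it we take $w\equiv1$ and $K$ bounded. The centerings then differ, up to negligible terms, by the bias
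$$b_n(J)=n^{1/2}\langle J,EQ_n-Q\rangle .$$
Put $\bar b_l(J)=\max\{|b_n(J)|:4^l\le n<4^{l+1}\}$ for $l\ge1$, and
$$\kappa_L=\sup\Big\{\sum_{i=1}^L\langle Ke_i,e_i\rangle: e_1,\dots,e_L\text{ orthonormal}\Big\}.$$
For compact $K$, $\kappa_L$ is the sum of the $L$ largest eigenvalues. Theorem 2 shows that
$$\bar b_l(J)\le\xi_l\eta_l,\qquad\text{where }\sum_l\xi_l^2<\infty\ \text{ and }\ \sum_{l\le L}\eta_l^2\le\kappa_L\text{ for all }L.$$
Theorem 3 shows that nothing more is true: given a bound on the $\kappa_L$, every such product is eventually dominated by the bias of some pair $(F,J)$ obeying that bound. In particular:

- No upper bound on the eigenvalue sums that allows an infinite trace suffices for centering at $Q$.
- If $K$ is only known to lie in the Schatten class $S_p$, $1<p\le\infty$, the possible biases are described exactly by the Cesàro sequence space of exponent $2p/(p+1)$.
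- Arbitrarily small perturbations of the normal and exponential laws produce an unbounded bias, although these laws themselves have negligible bias for every $J\in L^2$.

Stigler (1974) treated bounded, almost everywhere continuous scores, and needed extra assumptions to center at the population value. Mason and Shorack (1992) characterized asymptotic normality for regularly varying scores. The centering question for rank statistics was raised by Hájek (1968) and studied by Hoeffding (1973) through Bernstein polynomials. Anastassiou and Rychlik (1999) used approximation theory to bound the bias of $L$-statistics under smoothness conditions on the score. For later work on $L^2$ norms of the quantile process see del Barrio, Giné and Utzet (2005) and Bobkov and Ledoux (2019). Beare and Kaji (2026) characterized convergence in $L^1$, and Lando and Tedesco (2026) bounded $EQ_n-Q$ in $L^1$; these two results control bounded scores. We know of no earlier description of the bias for square integrable scores.

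**2. Linear functionals of $p_n^w$, $q_n^w$ and $r_n^w$.** The letters $C$ and $c$ denote positive constants that may change from line to line. We use weights satisfying

(W) $w$ is positive and continuous, and $w(u)/w(v)\le C\exp(\gamma|\operatorname{logit}u-\operatorname{logit}v|)$ for some $\gamma\ge0$,

where $\operatorname{logit}u=\log(u/(1-u))$. For $j\ge1$ let $I_j^-=(2^{-j-1},2^{-j}]$, $I_j^+=1-I_j^-$ and $I_j=I_j^-\cup I_j^+$. On $I_j$ we have $2^{-j-2}\le\varphi\le2^{-j}$. Set
$$\tau_j=\int_{I_j}\varphi w^2h^2 .$$
Condition (C) says that the $\tau_j$ are summable. We replace it by

(M) $Q$ is locally absolutely continuous and $\sup_j\tau_j<\infty$.

This is a form of the condition of Muckenhoupt (1972). By Schwarz's inequality,
$$\int_{I_j}wh\le2\tau_j^{1/2}.\tag{2}$$
Block estimates like the next one are familiar for Hardy operators; see Newman and Solomyak (1994).

LEMMA 1. *Let $Q$ be locally absolutely continuous. Then $K$ is bounded if and only if* (M) *holds. In that case $T_L/8\le\kappa_L\le CT_L$, where $T_L$ is the supremum of the sums of $L$ of the $\tau_j$ with distinct indices, and $C$ is absolute.*

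PROOF. If $J\ge0$ is supported in $I=I_j^-$ or $I_j^+$, then $\langle KJ,J\rangle\ge2^{-j-2}(\int Jwh)^2$. By duality, boundedness of $K$ implies (M). Taking $J$ proportional to $wh1_I$, on the half that carries more of $\tau_j$, gives orthonormal $e_j$ with $\langle Ke_j,e_j\rangle\ge\tau_j/8$.

Now assume (M), and let $K_{jj'}=1_{I_j}K1_{I_{j'}}$. The operator $K_{jj}$ is positive with trace $\tau_j$. For $j\ne j'$ the kernel factorizes on each product of halves, so $K_{jj'}$ has rank at most 4. Since $u\wedge v-uv\le\varphi(u)\wedge\varphi(v)$, its Hilbert–Schmidt norm is at most $4\cdot2^{-|j-j'|/2}(\tau_j\tau_{j'})^{1/2}$, and its trace norm is at most twice that.

For fixed $m$, the sum $\sum_jK_{j,j+m}$ is an orthogonal direct sum. Any $L$ of its singular values come from at most $L$ summands, so they add up to at most $8\cdot2^{-|m|/2}T_L$. Apply Ky Fan's inequality and sum over $m$. □

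Write $\bar J_i=n\int_{\Delta_i}J$ and
$$S_n(J)=n^{-1/2}\sum_{i=k_0}^{n+1-k_0}\bar J_i\,w(t_i)X_{i,n},$$
so that $\langle J,p_n^w\rangle=S_n(J)-ES_n(J)$.

THEOREM 1. *Let $F$ be arbitrary, let $w$ satisfy* (W), *and let $k_0>2\gamma$.*

(i) *Under* (M), *the order statistics in* (III) *have finite variances, and* (1) *holds with convergence of the variances.*

(ii) *If, for each $J\in L^2$, the sequence $S_n(J)$ is bounded in probability after subtraction of suitable constants, then* (M) *holds.*

PROOF. (i) By (2) and (W), $|Q|\le C\varphi^{-\gamma}\log(1/\varphi)$, so the variances are finite. For $|\beta|<k_0\le i\le n+1-k_0$,
$$E\Big(\frac{U_{i,n}}{1-U_{i,n}}\Big)^\beta=\frac{\Gamma(i+\beta)\Gamma(n+1-i-\beta)}{\Gamma(i)\Gamma(n+1-i)}\le C\Big(\frac{t_i}{1-t_i}\Big)^\beta .$$
Hence for some $r>2$, uniformly in these $i$ and in $n$,
$$E\{w(t_i)/w(U_{i,n})\}^r\le C.\tag{3}$$

Let $\psi_J(u)=\int_{1/2}^uJwh$, so that $\operatorname{Var}\psi_J(U_1)=\langle KJ,J\rangle\le\kappa_1\|J\|^2$. Put $D=S_n(J)-n^{-1/2}\sum_i\psi_J(U_i)$. Fix $U_2,\dots,U_n$, and let $R=R(v)$ be the rank of $U_1$ when $U_1=v$. As a function of $v$, $n^{1/2}D$ is locally absolutely continuous with derivative $(J_n^*-J)wh$, where
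$$J_n^*(v)=\bar J_R\,\frac{w(t_R)}{w(v)}\,1\{k_0\le R\le n+1-k_0\}.$$
The conditional variance of $D$ is therefore at most $\kappa_1\|J_n^*-J\|^2/n$. The inequality of Efron and Stein (1981) bounds $\operatorname{Var}D$ by the sum of the $n$ expected conditional variances, so
$$\operatorname{Var}D\le\kappa_1E\{J_n^*(U_1)-J(U_1)\}^2.\tag{4}$$

The rank of $U_1$ is uniform, and given that it equals $i$, $U_1$ has the law of $U_{i,n}$. Thus (3) gives $EJ_n^*(U_1)^2\le C\|J\|^2$. If $J$ is continuous with compact support, then $J_n^*(U_1)\to J(U_1)$ in probability, and by (3) this sequence is bounded in $L^r$. So the right side of (4) tends to zero for such $J$, and by density for all $J\in L^2$. The classical central limit theorem for $\sum_i\psi_J(U_i)$ gives (i).

(ii) Let $S_n'$ be computed from an independent sample. The maps $J\mapsto S_n(J)-S_n'(J)$ are continuous and linear from $L^2$ into the space of random variables with convergence in probability, and they are pointwise bounded. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) they are equicontinuous.

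Let $J$ be continuous with compact support. Let $a_n$ be the step function with values $\bar J_iw(t_i)$, let $\Psi_n$ be its primitive, and let $G_n$ be the empirical distribution function of the $U_i$. For large $n$,
$$S_n(J)-n^{1/2}\langle a_n,Q\rangle=-n^{1/2}\int\{\Psi_n(G_n(v))-\Psi_n(v)\}\,dQ(v).$$
The $a_n$ vanish off a fixed compact set and converge uniformly to $Jw$. So the right side equals $-\int n^{1/2}(G_n(v)-v)J(v)w(v)\,dQ(v)+o_P(1)$. It is asymptotically normal with variance
$$\sigma^2(J)=\iint(u\wedge v-uv)J(u)w(u)J(v)w(v)\,dQ(u)\,dQ(v),$$
and equicontinuity forces $\sigma(J)\le C\|J\|$.

For $J\ge0$ supported in $V_j=(2^{-j-2},3\cdot2^{-j-1})$, this yields $\int Jw\,dQ\le C2^{j/2}\|J\|$. By the Riesz representation theorem, $dQ$ has a density $h$ on $V_j$, and $\int_{V_j}w^2h^2\le C2^j$. The same holds on $1-V_j$, which proves (M). □

*For the rest of the paper, $w\equiv1$ and $k_0=1$.* Under (A), the substitution $J=g'(Q)$ shows that boundedness of $K$ is the Poincaré inequality $\operatorname{Var}g(X_1)\le\kappa_1Eg'(X_1)^2$.

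LEMMA 2. *Under* (M), *for each $J\in L^2$, both $\langle J,q_n^1\rangle$ and $\langle J,r_n^1\rangle$ equal $\langle J,p_n^1\rangle+b_n(J)+o_P(1)$.*

PROOF. Let $Y_n=n^{1/2}(Q_n-Q)$, so that $\langle J,Y_n\rangle=\langle J,p_n^1\rangle+b_n(J)$. By (2),
$$|Q(u)-Q(v)|\le C(1+|\operatorname{logit}u-\operatorname{logit}v|).\tag{5}$$
Hence $E\int_{\Delta_1\cup\Delta_n}Y_n^2\le C$. Since $r_n^1=Y_n$ off $\Delta_1\cup\Delta_n$, we get $\langle J,r_n^1-Y_n\rangle\to_P0$.

The difference $q_n^1-Y_n$ is nonrandom. The integral of its square over $\Delta_i$ is at most $n^{-1}\int_{\Delta_i}h^2$, and over $\Delta_1\cup\Delta_n$ it is bounded by (5). As $\int_\varepsilon^{1-\varepsilon}h^2\le C/\varepsilon$, the difference is bounded in $L^2$ and tends to zero in $L^2$ of each compact subinterval. It therefore tends weakly to zero. □

We now bound the bias.

THEOREM 2. *Assume* (M) *and let $J\in L^2$. There are nonnegative sequences $\xi$, $\eta$ and an absolute constant $C$ such that*
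$$\bar b_l(J)\le\xi_l\eta_l,\qquad\sum_{l\ge1}\xi_l^2\le C\|J\|^2,\qquad\sum_{l=1}^L\eta_l^2\le\kappa_L\quad\text{for all }L.$$

PROOF. We use the Proposition of Section 3 and its notation. Let $\xi_l$ and $\eta_l$ be the two sums in (12). Young's inequality gives $\sum\xi_l^2\le C\|J\|^2$. By Schwarz's inequality, $\eta_l^2\le C\sum_m2^{-|m-l|/2}\rho_m^2$. Since $\kappa_{L+i}\le(1+i)\kappa_L$, part (ii) of the Proposition gives
$$\sum_{l\le L}\eta_l^2\le C\sum_{m\le L}\rho_m^2+C\sum_{i\ge1}2^{-i/2}\rho_{L+i}^2\le C\kappa_L .$$
Absorb the constants into $\xi$. □

The next theorem is the matching lower bound.

THEOREM 3. *Let $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\Lambda_L=\lambda_1+\dots+\lambda_L$. Let $\xi$ and $\eta$ be nonnegative sequences with $\sum\xi_l^2<\infty$ and $\sum_{l\le L}\eta_l^2\le\Lambda_L$ for all $L$. Then there exist $F$ satisfying* (A) *and* (M), *with $\kappa_L\le\Lambda_L$ for all $L$, and $J\in L^2$, such that for all large $l$*
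$$b_n(J)\ge\xi_l\eta_l\quad\text{whenever }4^l\le n<4^{l+1}.$$

PROOF. Let $\Psi(u)=\int_0^uJ$, and let $\mathcal B_n\Psi(v)=E\Psi(Z/n)$, with $Z$ Binomial $(n,v)$, be its Bernstein polynomial. The beta densities of the $U_{i,n}$ give $\langle J,EQ_n\rangle=\langle(\mathcal B_n\Psi)',Q\rangle$. Under (M) we may integrate by parts, because of (5) and because $\Psi-\mathcal B_n\Psi=O(\varphi^{1/2})$. Thus
$$b_n(J)=n^{1/2}\int_0^1(\Psi-\mathcal B_n\Psi)\,h.\tag{6}$$
This is linear in $h$, and we also write it as $b_n(J;h)$. We will build $\Psi\le0$ and $h_1\ge0$ with $\Psi h_1=0$. Then
$$b_n(J;h_1)=n^{1/2}\int_0^1h_1\,\mathcal B_n|\Psi|,\tag{7}$$
and the contributions of different parts of $(0,1)$ cannot cancel.

*Step 1. An interval for each $l$.* Enlarging $\xi$, assume $\xi_l\ge2^{-l/4}$. Choose $\varepsilon_l\in(0,1/2]$ with $\varepsilon_l\to0$ and $\sum(\xi_l/\varepsilon_l)^2<\infty$. Put
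$$\zeta_l^2=\eta_l^2+\lambda_l+\lambda_12^{-l/4},\qquad\text{so that}\quad\sum_{l\le L}\zeta_l^2\le8\Lambda_L .$$
Let $\lambda(v)=\lambda_j$ on $I_j^-$, and let $\mu(dv)=\lambda(v)\,dv/v$ on $(0,1/2]$. Since $\mu((2^{-L-1},1/2])=\Lambda_L\log2$, there are points $1/2=v_0>v_1>\cdots$ such that $v_l\ge2^{-l-1}$ and $A_l=(v_l,v_{l-1}]$ has measure $\mu(A_l)=\zeta_l^2/16$.

For $l\ge2$ and each $j\le l$, cut $I_j^-$ into equal cells of length $\delta=2^{-l-\lfloor j/2\rfloor}$. Such a cell $E$ satisfies
$$\lambda_j2^j\delta\le\mu(E)\le\lambda_j2^{j+1}\delta\le4\lambda_12^{-l/2}.\tag{8}$$
Call $E$ an *$l$-cell* if it is contained in $A_l$. At most two cells meet $A_l$ without being contained in it, and $\mu(A_l)\ge\lambda_12^{-l/4}/16$. So for large $l$ the $l$-cells have total measure at least $\zeta_l^2/32$.

*Step 2. The functions.* Fix a smooth function $\chi$, not identically zero, with $0\le\chi\le1$ and support in $(0,1/2)$. Put $\gamma_l=\xi_l/(\varepsilon_l\zeta_l)$. On an $l$-cell $E=(a,a+\delta]\subset I_j^-$ define
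$$h_1(v)=\varepsilon_l\lambda_j^{1/2}2^j\,\chi\Big(\frac{v-a}{\delta}\Big),\qquad
\Psi(v)=-\gamma_l\lambda_j^{1/2}2^{j/2}\delta\,\chi\Big(\frac{v-a}{\delta}-\frac12\Big).$$
Off these cells both functions are zero. They live on different halves of each cell, so $\Psi h_1=0$. The cells accumulate only at $\lim v_l$, and since $\varepsilon_l\to0$, $h_1$ is continuous on $(0,1)$.

Let $J=\Psi'$ on each cell and $J=0$ elsewhere. By (8), $\int_EJ^2\le C\gamma_l^2\mu(E)$. Therefore
$$\|J\|^2\le C\sum_l\gamma_l^2\zeta_l^2=C\sum_l(\xi_l/\varepsilon_l)^2<\infty .$$
Since $J$ integrates to zero over every cell, $\Psi$ is its primitive.

*Step 3. The bias.* Let $4^l\le n<4^{l+1}$, and let $v$ lie in an $l$-cell $E\subset I_j^-$. For $Z$ Binomial $(n,v)$,
$$\delta^2/32\le\operatorname{Var}(Z/n)\le\delta^2,\qquad\operatorname{Var}Z\ge2^{l-2}.$$
The cell contains an interval of length $c\delta$ on which $|\Psi|\ge c\gamma_l\lambda_j^{1/2}2^{j/2}\delta$. By the Berry–Esseen theorem, for all large $l$ and uniformly in $n$, $E$ and $v$, the variable $Z/n$ falls in that interval with probability at least $c$. Since $2^{j/2}\delta\ge2^{-l}$,
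$$\mathcal B_n|\Psi|(v)\ge c\gamma_l\lambda_j^{1/2}2^{-l}.$$
Also $\int_Eh_1\ge c\varepsilon_l\lambda_j^{1/2}2^j\delta$. Keeping only the $l$-cells in (7) and using (8), we obtain
$$b_n(J;h_1)\ge c\,\varepsilon_l\gamma_l\sum_E\mu(E)\ge c\,\xi_l\zeta_l.\tag{9}$$

*Step 4. Making the derivative positive.* Let $h_0(u)=\int_0^{u\wedge(1-u)}\lambda(v)^{1/2}dv$. This function is positive and Lipschitz. As $|EU_{i,n}-u|\le1/n$ and $E(U_{i,n}-u)^2\le C/n$ for $u\in\Delta_i$, Taylor's formula gives $|b_n(J;h_0)|\le Cn^{-1/2}$. This is negligible against $\xi_l\zeta_l\ge\lambda_1^{1/2}2^{-3l/8}$. So (9) persists for $h=h_0+h_1$, and (A) holds.

On $I_j$ we have $h_0\le\lambda_j^{1/2}2^{-j}$ and $h_1\le\lambda_j^{1/2}2^{j-1}$, which gives $\tau_j\le\lambda_j$. By Lemma 1, $\kappa_L\le C\Lambda_L$. Finally, multiply $Q$ by a small constant and $J$ by a large one, and recall that $\zeta_l\ge\eta_l$. □

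The first corollary identifies (C) as the exact limit of the equivalence between the centerings.

COROLLARY 1. (i) *Under* (M), *$\bar b_l(J)=o(\kappa_l^{1/2})$ for each $J\in L^2$. If also* (C) *holds, then $\sum_l\bar b_l(J)<\infty$.*

(ii) *Let $\Lambda_L\to\infty$ be as in Theorem 3, and let $0<\delta_l\to0$. There are $F$ satisfying* (A), *with $\kappa_L\le\Lambda_L$ for all $L$, and $J\in L^2$, such that $b_{4^l}(J)\ge\delta_l\Lambda_l^{1/2}$ for infinitely many $l$. In particular, it can happen that $\langle J,p_n^1\rangle$ is asymptotically normal while neither $\langle J,q_n^1\rangle$ nor $\langle J,r_n^1\rangle$ is bounded in probability.*

PROOF. Part (i) follows from Theorem 2 and Schwarz's inequality. For (ii), choose a sequence of indices $l$ along which $\delta_l^2$ is summable and $\Lambda_l$ at least doubles at each step. At these indices put $\xi_l^2=2\delta_l^2$ and $\eta_l^2=\Lambda_l/2$, and let both vanish elsewhere. Apply Theorem 3. For the last assertion take $\delta_l=\Lambda_l^{-1/4}$ and use Theorem 1 and Lemma 2. □

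Let $S_p$ be the class of compact operators whose singular values are in $\ell^p$, and let $S_\infty$ be the class of all bounded operators. The proof of the next result uses a factorization of the type introduced by Bennett (1996).

COROLLARY 2. *Let $1<p\le\infty$ and $s=2p/(p+1)$, with $s=2$ if $p=\infty$. For a nonnegative sequence $d$, the following are equivalent.*

(a) *There are $F$ satisfying* (M), *with $K\in S_p$, and $J\in L^2$, such that $\bar b_l(J)\ge d_l$ for all large $l$.*

(b) $\displaystyle\sum_{L\ge1}\Big(\frac{d_1+\dots+d_L}{L}\Big)^s<\infty.$

*Under* (b) *one can arrange that* (A) *holds and that $b_n(J)\ge d_l$ throughout $4^l\le n<4^{l+1}$, for all large $l$.*

PROOF. Let $\theta=1-1/s>0$, $D_r=\sum_{2^r\le l<2^{r+1}}d_l$ and $z_r=2^{-r\theta}D_r$. Grouping the terms of (b) dyadically and applying Young's inequality shows that (b) is equivalent to $z\in\ell^s$. By Hardy's inequality, $K\in S_p$ if and only if $(\kappa_L/L)\in\ell^p$.

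Assume (a). Then $y_r=2^{-r\theta}\kappa_{2^{r+1}}^{1/2}$ is in $\ell^{2p}$. By Theorem 2, $z_r\le x_ry_r$ for large $r$, where $x_r^2=\sum_{2^r\le l<2^{r+1}}\xi_l^2$. Since $1/s=1/2+1/(2p)$, Hölder's inequality gives $z\in\ell^s$.

Assume (b); we may take all $d_l>0$. Put $x=z^{s/2}\in\ell^2$ and $y=z^{1-s/2}\in\ell^{2p}$. For $2^r\le l<2^{r+1}$ set
$$\xi_l=x_r(d_l/D_r)^{1/2},\qquad\eta_l=2^{r\theta}y_r(d_l/D_r)^{1/2}.$$
Then $\xi\in\ell^2$ and $\xi_l\eta_l=d_l$. The sequence $\lambda_L=2\sup\{2^{-r/p}y_r^2:2^{r+1}>L\}$ is nonincreasing and belongs to $\ell^p$. Moreover,
$$\sum_{l\le L}\eta_l^2\le\sum_{r:\,2^r\le L}2^{r-1}\lambda_{2^r}\le\Lambda_L .$$
Theorem 3 applies, and $\kappa_L\le\Lambda_L$ gives $K\in S_p$. □

Monotone tails remove the bias even when the trace is infinite.

COROLLARY 3. *Assume* (M), *and let $h$ be monotone near $0$ and near $1$. Then $\sum_l\bar b_l(J)^2<\infty$ for every $J\in L^2$, and* (1) *holds for $q_n^1$ and $r_n^1$ as well as for $p_n^1$. This applies to every log-concave density.*

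PROOF. By part (iii) of the Proposition, the second factor in (12) is bounded, while the first is square summable. Now use Theorem 1 and Lemma 2. For a log-concave density, $1/h$ is positive and concave. Hence $h\le C/\varphi$, and $h$ is monotone near each endpoint. □

EXAMPLE 1. Let $h_*$ be the quantile density of the standard normal law, and take $\lambda_j=1/j$. Alternatively, let $h_*(u)=1/u$, so that $-X_1$ is exponential, and take $\lambda_j=1$. In both cases $h_*\asymp\lambda_j^{1/2}2^j$ on $I_j^-$.

Use $h=h_*+h_1$ in the construction of Theorem 3. Since $\sum\zeta_l^2=\infty$, we have $v_l\to0$, so $h$ and $J$ are infinitely differentiable. Given $\varepsilon>0$, a small choice of the $\varepsilon_l$ ensures
$$1\le h/h_*\le1+\varepsilon,\qquad h/h_*\to1\text{ at both endpoints}.\tag{10}$$
By (6), (9) and Corollary 3, $b_n(J)\ge c\,\xi_l\eta_l-o(1)$ for $4^l\le n<4^{l+1}$.

Choose $\xi$ and $\eta$ as in Corollary 1(ii). Any prescribed sequence that is $o((\log\log n)^{1/2})$ in the normal case, or $o((\log n)^{1/2})$ in the exponential case, can then be exceeded by the bias infinitely often. By Lemma 1 and Corollary 1(i), these orders are best possible under (10). In the exponential case, the hazard rate of $-X_1$ stays within a factor $1+\varepsilon$ of 1 and tends to 1.

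EXAMPLE 2. The bad sample sizes are always sparse. Under (M), Corollary 2 with $p=\infty$ gives $z_r\to0$ for $d_l=\bar b_l(J)$, and hence
$$\sum_{n\le N}|b_n(J)|/n=o((\log N)^{1/2}).$$
Thus $\{n:|b_n(J)|>\varepsilon\}$ has logarithmic density zero.

The same corollary says exactly how sparse they must be. Given a set $A$ of positive integers, some pair $(F,J)$ with (M) and $J\in L^2$ has $\bar b_l(J)\ge1$ for all large $l\in A$ if and only if
$$\sum_L L^{-2}\,\#(A\cap[1,L])^2<\infty.\tag{11}$$
For $A=\{\lceil m^2(\log m)^\beta\rceil:m\ge2\}$, this holds precisely when $\beta>1$.

REMARK. Theorem 3 shows that Theorem 2 is exact over each class $\{F:\kappa_L\le\Lambda_L\text{ for all }L\}$. An individual $F$ may do better, as Corollary 3 shows. Theorem 1 does not cover every weight allowed by Mason, and we have not treated the bias for nonconstant weights.

**3. Bounds for expected order statistics.** Let $\pi_k$ be the orthonormal Legendre polynomials on $(0,1)$. They satisfy $\mathcal D\pi_k=k(k+1)\pi_k$, where $\mathcal Dg=-(\varphi g')'$. For $m\ge0$ let $\Pi_m$ be the orthogonal projection onto the span $\mathcal H_m$ of $\{\pi_k:2^m\le k<2^{m+1}\}$, and put $\rho_m=2^m\|\Pi_mQ\|$.

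PROPOSITION. (i) *If $Q,J\in L^2$ and $l\ge1$, then*
$$\bar b_l(J)\le C\Big(\sum_{a\ge0}2^{-|a-l|/8}\|\Pi_aJ\|\Big)\Big(\sum_{m\ge0}2^{-|m-l|/2}\rho_m\Big).\tag{12}$$

(ii) *Under* (M), *$\sum_{m\le L}\rho_m^2\le C\kappa_L$ for all $L\ge1$.*

(iii) *Under* (M), *if $h$ is monotone near $0$ and near $1$, then $\sup_m\rho_m<\infty$.*

*The constants in* (i) *and* (ii) *are absolute.*

PROOF. Define $H_ng=Eg(U_{i,n})$ on $\Delta_i$, so that $EQ_n=H_nQ$. The adjoint is the Kantorovich operator $H_n^*J=(\mathcal B_n\Psi)'$, where $\Psi(u)=\int_0^uJ$. Both operators are positive and fix the constants, so both are contractions of $L^2$. Let $n\ge4$. We need two lemmas, the first of which uses a standard maximal function argument (Ditzian and Totik, 1987, Chapter 9).

LEMMA a. *If $g\in\mathcal H_m$ and $y=2^mn^{-1/2}$, then*
$$\|H_ng-g\|+\|H_n^*g-g\|\le C\min(1,y^2)\|g\|.$$

PROOF. Either operator has the form $Tg(u)=Eg(V)$. For $H_n$, $V=U_{i,n}$ when $u\in\Delta_i$. For $H_n^*$, $V=(Z+U)/n$, with $Z$ Binomial $(n-1,u)$ and $U$ an independent uniform variable. With $\phi=\varphi+1/n$, in both cases
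$$|EV-u|\le1/n,\qquad E(V-u)^2\le2\phi(u)/n .$$
Concavity of $\phi$ gives $|V-t|/\phi(t)\le|V-u|/\phi(u)$ for $t$ between $u$ and $V$. Taylor's formula then yields
$$|g(V)-g(u)-g'(u)(V-u)|\le\frac{(V-u)^2}{\phi(u)}\,\mathcal M(\phi g'')(u),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Hence
$$\|Tg-g\|\le Cn^{-1}(\|g'\|+\|\phi g''\|).$$

Since $\varphi(u)g'(u)=-\int_0^u\mathcal Dg=\int_u^1\mathcal Dg$, Hardy's inequality gives $\|g'\|\le C\|\mathcal Dg\|\le C4^m\|g\|$. The same bound applied to the polynomial $g'$ gives $\|g''\|\le C16^m\|g\|$. Also $\varphi g''=-\mathcal Dg-\varphi'g'$, so $\|\varphi g''\|\le C4^m\|g\|$. Thus $\|Tg-g\|\le C(y^2+y^4)\|g\|$. For $y>1$ use $\|T\|\le1$. □

LEMMA b. *If $J\in\mathcal H_a$ and $x=2^an^{-1/2}\ge1$, then $\|H_n^*J\|\le Cx^{-1/2}\|J\|$.*

PROOF. Write $J=\mathcal Dg$ with $g\in\mathcal H_a$. Then $\Psi=-\varphi g'$ vanishes at 0 and 1, and
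$$\int_0^1\Psi^2/\varphi=\langle g,J\rangle\le4^{-a}\|J\|^2.\tag{13}$$
For $Z$ Binomial $(n,v)$ we have $H_n^*J(v)=E\{(Z-nv)\Psi(Z/n)\}/\varphi(v)$. By Schwarz's inequality its square is at most $nE\Psi^2(Z/n)/\varphi(v)$. Evaluating the beta integrals gives
$$\|H_n^*J\|^2\le\sum_{i=1}^{n-1}\Psi^2(i/n)/\varphi(i/n).$$

Let $N_i$ be the interval of length $1/n$ centered at $i/n$. Then
$$\Psi^2(i/n)\le n\int_{N_i}\Psi^2+2\int_{N_i}|\Psi J| .$$
Since $\varphi(i/n)\ge1/(2n)$, for $u\in N_i$ the number $1/\varphi(i/n)$ is at most $2/\varphi(u)$ and at most $2(n/\varphi(u))^{1/2}$. Summing over $i$, and using Schwarz's inequality and (13), we get $\|H_n^*J\|^2\le(2x^{-2}+4x^{-1})\|J\|^2$. □

*Proof of* (i). Take unit vectors $J\in\mathcal H_a$ and $g\in\mathcal H_m$, with $x$ and $y$ as above. Put $M=|\langle J,H_ng-g\rangle|$ and $\omega(t)=\min(t,1/t)$. We claim that
$$M\le Cy\,\omega(x)^{1/8}\omega(y)^{1/2}.\tag{14}$$
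By Lemma a, $M\le C\min(1,x^2,y^2)$. If $a=m$, then $x=y$ and $M\le Cy\,\omega(y)$, which gives (14). If $a\ne m$, then $\langle J,g\rangle=0$, and the two lemmas give $M\le C\omega(x)^{1/2}$. Taking a geometric mean,
$$M\le C\omega(x)^{1/8}\min(1,y^2)^{3/4},$$
which again gives (14).

Now expand a general $J$ and $Q$ over the spaces $\mathcal H_a$ and $\mathcal H_m$; their constant terms contribute nothing to $\langle J,H_nQ-Q\rangle$. For $4^l\le n<4^{l+1}$ we have $\omega(x)\le2^{1-|a-l|}$, $\omega(y)\le2^{1-|m-l|}$ and $n^{1/2}y=2^m$. Summing (14) proves (12).

*Proof of* (ii). The functions $\pi_k'/(k(k+1))^{1/2}$, $k\ge1$, are orthonormal for the weight $\varphi$. For a locally absolutely continuous $g$ satisfying (5), integration by parts gives
$$k(k+1)\langle g,\pi_k\rangle=\int\varphi\,\pi_k'g'.\tag{15}$$
By Bessel's inequality,
$$\sum_m4^m\|\Pi_mg\|^2\le\int\varphi\,(g')^2.\tag{16}$$
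Let $g=Q$ on $I_1\cup\dots\cup I_{2L}$, and extend it continuously by constants. By Lemma 1 the right side of (16) is at most $8\kappa_{2L}\le16\kappa_L$. By (2) and Lemma 1, $|Q-g|\le C\kappa_1^{1/2}(j-2L)$ on $I_j$ for $j>2L$. Hence $4^L\|Q-g\|^2\le C\kappa_1$. These two bounds prove (ii).

*Proof of* (iii). Split $h$ into a middle part and two monotone end parts. By (16), a part with $\int\varphi h^2<\infty$ contributes a bounded amount to $\rho_m$. By symmetry, it remains to treat a nonincreasing $h$ supported in $(0,1/2]$. Then $h(u)=\nu((u,1))$ almost everywhere for some measure $\nu$, and (2) gives $\nu(I_j^-)\le C2^j$. By (15),
$$\langle Q,\pi_k\rangle=\int\alpha_k(t)\,\nu(dt),\qquad\alpha_k(t)=\frac1{k(k+1)}\int_0^t\varphi\,\pi_k' .$$
We use the classical bounds $|\pi_k'|\le Ck^{5/2}$ and $|\pi_k|\le C\varphi^{-1/4}$ (Szegő, 1975, Chapter 7). The first gives $|\alpha_k(t)|\le Ck^{1/2}t^2$. The second, after an integration by parts, gives $|\alpha_k(t)|\le Ck^{-2}t^{3/4}$. Therefore
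$$|\langle Q,\pi_k\rangle|\le C\sum_j\min(k^{1/2}2^{-j},\,k^{-2}2^{j/4})\le Ck^{-3/2},$$
and so $\rho_m\le C$. □

## REFERENCES

ANASTASSIOU, G. A. and RYCHLIK, T. (1999). Refined rates of bias convergence for generalized $L$-statistics in the i.i.d. case. *Appl. Math. (Warsaw)* **26** 437–455.

BEARE, B. K. and KAJI, T. (2026). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. To appear in *Bernoulli*. arXiv:2502.01254.

BENNETT, G. (1996). Factorizing the classical inequalities. *Mem. Amer. Math. Soc.* **120**, no. 576.

BOBKOV, S. and LEDOUX, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

DEL BARRIO, E., GINÉ, E. and UTZET, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* **11** 131–189.

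DITZIAN, Z. and TOTIK, V. (1987). *Moduli of Smoothness.* Springer, New York.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

HÁJEK, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

HOEFFDING, W. (1973). On the centering of a simple linear rank statistic. *Ann. Statist.* **1** 54–66.

LANDO, T. and TEDESCO, L. (2026). Nonparametric inference based on expected order statistics. arXiv:2605.25897.

MASON, D. M. (1984). Weak convergence of the weighted empirical quantile process in $L^2(0,1)$. *Ann. Probab.* **12** 243–255.

MASON, D. M. and SHORACK, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. *Ann. Probab.* **20** 1779–1804.

MUCKENHOUPT, B. (1972). Hardy's inequality with weights. *Studia Math.* **44** 31–38.

NEWMAN, J. and SOLOMYAK, M. (1994). Two-sided estimates on singular values for a class of integral operators on the semi-axis. *Integral Equations Operator Theory* **20** 335–349.

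RUDIN, W. (1991). *Functional Analysis,* 2nd ed. McGraw-Hill, New York.

STIGLER, S. M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.* **2** 676–693.

SZEGŐ, G. (1975). *Orthogonal Polynomials,* 4th ed. Amer. Math. Soc., Providence.
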